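\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Convergence Proof for Federated Learning Over the Air}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over the air forms each entry of the global model as a noisy average over a selected set of workers. Fan, Wang, Huo and Tian bounded the expected optimality gap of this scheme by a one-step recursion. In this paper, we give a short, self-contained proof of their theorem. We write the selection error in each entry as a covariance between the scheduling indicator and the sample gradient, using an identity from survey sampling. One scalar Cauchy--Schwarz inequality then replaces the vector estimates of the original proof, and the constant is read off from the variance of an indicator. The argument also gives more: a sum over all model entries in the original bound can be replaced by its largest term. Finally, we show that the resulting additive term is sharp, and we deduce a dimension-free contraction condition and the non-convex bound.
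\end{abstract}

\section{Introduction}
Much of the data used in machine learning is held by wireless devices that cannot share it. In federated learning (FL), these devices, called workers, train locally, and a parameter server (PS) averages their models \cite{mcmahan}. Analog aggregation lets the channel compute the average, since signals sent at the same time add up at the receiver \cite{zhu,amiri}. This saves bandwidth but introduces two errors. The received sum is noisy, and workers with weak channels may have to be left out of it.

Fan, Wang, Huo and Tian \cite{fan} quantified both errors for a scheme in which each model entry may use a different set of workers. Their main result \cite[Theorem 1]{fan} is a recursion for the expected optimality gap, on which they base their design of worker selection and power scaling. Most of the work in its proof goes into estimating a residual vector built from Hadamard products. This paper shows that the estimate can be replaced by a one-line scalar inequality. We make three contributions.

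\begin{itemize}
\item We prove \cite[Theorem 1]{fan}, with its assumptions and constants, in three short steps. The whole proof is Appendix~\ref{app:A}, which uses only elementary calculus and the Cauchy--Schwarz inequality.
\item With no extra step, the proof replaces the sum of the selection penalties of the $D$ entries by their maximum. This gains a factor of up to $D$, and an example shows that the new additive term is sharp.
\item From the same inequality, we obtain a contraction condition that involves neither the dimension nor the condition number, as well as the non-convex bound of \cite{fan}.
\end{itemize}

Section~\ref{sec:related} describes the closest earlier arguments, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The two theorems are proved in the appendices.

\section{Related Work}\label{sec:related}
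The analysis in \cite{fan} follows the treatment of inexact gradient descent by Friedlander and Schmidt \cite{friedlander}. We use the same standard quadratic bounds on the loss. For a single batch containing a fraction $s$ of the data, \cite[Section 3.1]{friedlander} splits the gradient error into sampled and unsampled parts and obtains the factor $4(1-s)^2$ from repeated triangle inequalities. Related bounds for wireless FL, with one selected set for all entries, appear in \cite{chen,yan}. That factor does not carry over unchanged to entry-wise selection, as \textbf{Proposition~\ref{prop:sharp}} shows. One could apply the splitting to each entry separately and then use $4s(1-s)\le1$ to reach the constants of \cite{fan}, but this keeps the sum over entries.

Our tool is the identity that expresses the error of a subsample mean through the correlation between the inclusion indicator and the measured quantity. We take it from Meng \cite{meng}. Its closest relative in FL is \cite[Lemma 3]{wang}, where centering and Cauchy--Schwarz bound the difference of two weighted gradient averages by a chi-square divergence. When all entries use the same workers, our estimate \eqref{eq:bias} is an instance of that argument. The least covered parameter also governs the bounds for FL with pruned models in \cite{zhou}. Ajalloeian and Stich \cite{ajalloeian} analyze gradient methods whose bias is assumed to satisfy a bound with relative constant below one. Our deductions of \textbf{Proposition~\ref{prop:contract}} and \textbf{Theorem~\ref{thm:nonconvex}} follow theirs, while \textbf{Theorem~\ref{thm:main}} has no such restriction.

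Thus the individual tools are known. Our contribution is to apply the covariance identity entry by entry, which simplifies and strengthens the only earlier proof of \cite[Theorem 1]{fan} that we know of, namely the original one.

\section{System Model}\label{sec:model}
We use the model of \cite{fan}, with one PS and $U$ workers. A superscript $d$ denotes the $d$-th entry of a vector, and $\|\cdot\|$ is the Euclidean norm.

\subsection{FL Model}
Worker $i$ holds $K_i\ge1$ samples, and $K=\sum_{i=1}^UK_i$. Its $k$-th sample has a differentiable loss $f_{i,k}:\mathbb{R}^D\to\mathbb{R}$. The goal is to find a minimizer $\bw^*$ of
\begin{equation}
F(\bw)=\frac1K\sum_{i=1}^U\sum_{k=1}^{K_i}f_{i,k}(\bw).
\end{equation}
Training starts from a given $\bw_0$. In iteration $t$, worker $i$ receives $\bw_{t-1}$ and takes one gradient step with learning rate $\alpha$:
\begin{equation}\label{eq:local}
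\bw_{i,t}=\bw_{t-1}-\frac{\alpha}{K_i}\sum_{k=1}^{K_i}\nabla f_{i,k}(\bw_{t-1}).
\end{equation}

\subsection{Analog Aggregation Transmission Model}
Let $\beta^d_{i,t}\in\{0,1\}$ indicate whether worker $i$ sends entry $d$ in iteration $t$, and let $b^d_t$ be the power scaling factor. The share of the data that contributes to this entry is
\begin{equation}
s^d_t=\frac1K\sum_{i=1}^UK_i\beta^d_{i,t}.
\end{equation}
The workers invert their channels, so that the PS receives $b^d_t\sum_iK_i\beta^d_{i,t}w^d_{i,t}+z^d_t$, where $z^d_t$ is noise. The PS normalizes this signal to obtain
\begin{equation}\label{eq:global}
w^d_t=\frac{1}{Ks^d_t}\sum_{i=1}^UK_i\beta^d_{i,t}w^d_{i,t}+n^d_t,
\qquad n^d_t=\frac{z^d_t}{Ks^d_tb^d_t}.
\end{equation}
As in \cite{fan}, this rule presupposes $s^d_t>0$ and $b^d_t\ne0$. The noise vector $\mathbf{z}_t$ is independent of $\bw_{t-1}$, and its entries are real with mean zero and variance at most $\sigma^2$. This covers real Gaussian noise of variance $\sigma^2$ and the real part of $\mathcal{CN}(0,\sigma^2)$ noise. Transmit power limits only restrict the choice of $\beta^d_{i,t}$ and $b^d_t$, which the analysis treats as given.

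\section{The Convergence Analysis of FL Over the Air}\label{sec:analysis}
We first state the main theorem and discuss its sharpness and its consequences. We then drop convexity.

\subsection{Convex Case}
The assumptions are those of \cite{fan}.

\textbf{Assumption 1 (smoothness):} There is $L>0$ such that $\|\nabla F(\bw+\bu)-\nabla F(\bw)\|\le L\|\bu\|$ for all $\bw,\bu$.

\textbf{Assumption 2 (strong convexity):} There is $\mu>0$ such that $F(\bw+\bu)\ge F(\bw)+\nabla F(\bw)^T\bu+\frac\mu2\|\bu\|^2$ for all $\bw,\bu$.

\textbf{Assumption 3 (bounded local gradients):} There are $\rho_1,\rho_2\ge0$ such that $\|\nabla f_{i,k}(\bw_t)\|^2\le\rho_1+\rho_2\|\nabla F(\bw_t)\|^2$ for all $i,k,t$.

Worker selection and noise enter the bounds through
\begin{equation}\label{eq:constants}
\Gamma_t=\sum_{d=1}^D\Big(\frac1{s^d_t}-1\Big),\qquad
\gamma_t=\max_{d}\Big(\frac1{s^d_t}-1\Big),\qquad
N_t=\frac{L\sigma^2}{2}\sum_{d=1}^D\frac1{(Ks^d_tb^d_t)^2}.
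\end{equation}
Since $s^d_t\le1$, we have $0\le\gamma_t\le\Gamma_t\le D\gamma_t$.

\begin{theorem}\label{thm:main}
Let \textbf{Assumptions 1--3} hold, let $\alpha=1/L$, and fix any selection indicators and power scaling factors. For every $t\ge1$, the iterates \eqref{eq:global} satisfy
\begin{equation}\label{eq:main}
\E[F(\bw_t)-F(\bw^*)]\le B_t+A_t\,\E[F(\bw_{t-1})-F(\bw^*)],
\end{equation}
where the expectation is over the noise and
\begin{equation}\label{eq:AB}
A_t=1-\frac\mu L+\rho_2\Gamma_t,\qquad B_t=\frac{\rho_1\Gamma_t}{2L}+N_t.
\end{equation}
Moreover, \eqref{eq:main} remains true when $\Gamma_t$ is replaced by $\gamma_t$ in both $A_t$ and $B_t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The first assertion is exactly \cite[Theorem 1]{fan}, where the sum in $N_t$ is written as $\|(\sum_iK_i\bm\beta_{i,t}\odot\mathbf{b}_t)^{\odot-1}\|^2$.

\begin{remark}
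(\textbf{Simplification}) The proof in \cite{fan} collects both errors in one residual vector and rewrites it as a weighted sum over samples plus noise. It separates the noise again, applies Jensen's inequality across the samples, and bounds each Hadamard product by a product of norms. It then expands a double sum over workers and entries to find $\Gamma_t$. Here the scalar inequality \eqref{eq:cov}, summed over $d$, does the work of this chain. The norm bound on Hadamard products is also where a factor of up to $D$ was lost, because it charges every entry with the whole gradient. In \eqref{eq:cov}, each entry is charged only with its own variance.
\end{remark}

\begin{remark}
(\textbf{Generality}) The proof uses only the average of \textbf{Assumption 3} over the samples. It also gives \eqref{eq:main} in conditional form when the schedule is chosen adaptively, provided that $\mathbf{z}_t$ is independent of the pair formed by $\bw_{t-1}$ and the current schedule. One simply conditions on this pair.
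\end{remark}

The next example shows that the additive term obtained with $\gamma_t$ is sharp.

\begin{prop}\label{prop:sharp}
For every rational $s\in(0,1)$ and every $\epsilon>0$, there is an instance of \textbf{Theorem~\ref{thm:main}} with $\rho_1>0$, $\bw_0=\bw^*$ and $s^d_1=s$ for all $d$, in which
\begin{equation}
\E[F(\bw_1)-F(\bw^*)]=\frac{1}{1+\epsilon}\cdot\frac{\rho_1\gamma_1}{2L}+N_1.
\end{equation}
\end{prop}
\begin{proof}
Write $s=m/U$. Take $D=U$, one sample per worker, and noise of variance exactly $\sigma^2$. Let $\beta^d_{i,1}=1$ if and only if $(i-d)\bmod U\in\{0,\dots,m-1\}$. Each worker then sends $m$ entries, and each entry is sent by $m$ workers. Put
\[
a^d_i=\beta^d_{i,1}-s,\qquad f_{i,1}(\bw)=\tfrac L2\|\bw\|^2+\ba_i^T\bw .
\]
Then $\sum_i\ba_i=\mathbf{0}$ and $\|\ba_i\|^2=Us(1-s)$. Hence $F(\bw)=\frac L2\|\bw\|^2$, $\mu=L$ and $\bw^*=\mathbf{0}$. Since $\|\ba_i+L\bw\|^2\le(1+\epsilon)\|\ba_i\|^2+(1+1/\epsilon)\|L\bw\|^2$, \textbf{Assumption 3} holds with $\rho_1=(1+\epsilon)Us(1-s)$ and $\rho_2=1+1/\epsilon$. By \eqref{eq:global}, $w^d_1=-(1-s)/L+n^d_1$. Thus $\E[F(\bw_1)]=U(1-s)^2/(2L)+N_1$, which is the claim because $\gamma_1=(1-s)/s$.
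\end{proof}

If \textbf{Assumption 3} is imposed on all of $\mathbb{R}^D$, it forces $\rho_2\ge1$. Indeed, averaging over the samples gives $\|\nabla F\|^2\le\rho_1+\rho_2\|\nabla F\|^2$, and $\nabla F$ is unbounded by strong convexity. For $\rho_2\ge1$, the factor $A_t$ in \eqref{eq:AB} is below one only if $\Gamma_t<\mu/L$. The proof of \textbf{Theorem~\ref{thm:main}} gives contraction under a milder condition.

\begin{prop}\label{prop:contract}
In the setting of \textbf{Theorem~\ref{thm:main}}, suppose that $\rho_2\ge1$, and that $N_t\le\bar N$ and $s^d_t\ge s>1-1/\rho_2$ for all $t,d$. Put $\bar\gamma=1/s-1$ and $\theta=1-\bar\gamma(\rho_2-1)$. Then $0<\theta\le1$, and for $t\ge1$,
\begin{equation}
\E[F(\bw_t)-F(\bw^*)]\le\Big(1-\frac{\theta\mu}{L}\Big)^t\big(F(\bw_0)-F(\bw^*)\big)+\frac{\rho_1\bar\gamma+2L\bar N}{2\theta\mu}.
\end{equation}
\end{prop}
\begin{proof}
The condition $s>1-1/\rho_2$ is equivalent to $\theta>0$, and $\rho_2\ge1$ gives $\theta\le1$. Since $\gamma_t\le\bar\gamma$, inequality \eqref{eq:step} and the left half of \eqref{eq:gap} yield \eqref{eq:main} with $A_t$ replaced by $1-\theta\mu/L$ and $B_t$ replaced by $\rho_1\bar\gamma/(2L)+\bar N$. The new factor lies in $[0,1)$, because $\mu\le L$ by \eqref{eq:sandwich}. Iterating and summing the geometric series gives the claim.
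\end{proof}

\subsection{Non-convex Case}
The one-step inequality \eqref{eq:step} does not use convexity, so it also bounds the average squared gradient of a non-convex loss.

\begin{theorem}\label{thm:nonconvex}
Let \textbf{Assumptions 1} and \textbf{3} hold, let $F$ have a minimizer $\bw^*$, let $\alpha=1/L$, and fix the selection indicators and power scaling factors. If $0<\theta\le1-\gamma_t(\rho_2-1)$ for $t=1,\dots,T$, then
\begin{equation}\label{eq:nonconvex}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bw_{t-1})\|^2\le\frac{2L}{\theta T}\bigg(F(\bw_0)-F(\bw^*)+\sum_{t=1}^T\Big(\frac{\rho_1\gamma_t}{2L}+N_t\Big)\bigg).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

Let $K_{\min}=\min_iK_i$. Since $\gamma_t\le K/K_{\min}-1$, we may take $\theta=1-\rho_2D(K/K_{\min}-1)$ whenever this number is positive. As $\rho_1\gamma_t/(2L)+N_t\le B_t$, this recovers \cite[Theorem 2]{fan}, read with a positive denominator and an expectation on its left side.

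\section{Conclusion}\label{sec:conclusion}
We have given a short proof of the convergence theorem of Fan, Wang, Huo and Tian for FL over the air. Viewing the selection error of each entry as a covariance reduces the main estimate to one scalar inequality. It also shows that the cost of worker selection is controlled by the least covered entry, with no factor of the model dimension.

\appendices
\section{Proof of \textbf{Theorem \ref{thm:main}}}\label{app:A}
Condition on $\bw_{t-1}=\bw$, and drop the index $t$ from $\beta,s,\gamma,\bn$ and $N$. Put $\bg=\nabla F(\bw)$ and $\delta=F(\bw)-F(\bw^*)\ge0$.

\emph{Step 1 (curvature).} For every $\bu$,
\begin{equation}\label{eq:sandwich}
\bg^T\bu+\frac\mu2\|\bu\|^2\le F(\bw+\bu)-F(\bw)\le\bg^T\bu+\frac L2\|\bu\|^2=\frac{\|\bg+L\bu\|^2-\|\bg\|^2}{2L}.
\end{equation}
The lower bound is \textbf{Assumption 2}. The upper bound comes from \textbf{Assumption 1}, by integrating $(\nabla F(\bw+\tau\bu)-\bg)^T\bu\le\tau L\|\bu\|^2$ over $\tau\in[0,1]$. Minimizing each member over $\bu$ gives $-\|\bg\|^2/(2\mu)\le-\delta\le-\|\bg\|^2/(2L)$, that is,
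\begin{equation}\label{eq:gap}
\frac\mu L\,\delta\le\frac{\|\bg\|^2}{2L}\le\delta .
\end{equation}

\emph{Step 2 (selection).} Draw one of the $K$ samples uniformly at random, and write $\langle\cdot\rangle$ for the mean over this draw. Let $\mathbf{G}$ be the gradient of its loss at $\bw$, and let $\beta^d$ be the indicator that its owner sends entry $d$. Then $\langle\mathbf{G}\rangle=\bg$ and $\langle\beta^d\rangle=s^d$. By \eqref{eq:local} and \eqref{eq:global}, $\bw_t=\bw-\bv/L+\bn$ with $v^d=\langle\beta^dG^d\rangle/s^d$. Hence $v^d-g^d=\Cov(\beta^d,G^d)/s^d$. The indicator $\beta^d$ has variance $s^d(1-s^d)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cov}
(v^d-g^d)^2\le\frac{s^d(1-s^d)}{(s^d)^2}\Var(G^d)\le\gamma\Var(G^d).
\end{equation}
Summing over $d$ and using \textbf{Assumption 3}, we get
\begin{equation}\label{eq:bias}
\|\bv-\bg\|^2\le\gamma\big(\langle\|\mathbf{G}\|^2\rangle-\|\bg\|^2\big)\le\gamma\big(\rho_1+(\rho_2-1)\|\bg\|^2\big).
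\end{equation}

\emph{Step 3 (one iteration).} Put $\bu=\bn-\bv/L$ in the upper bound of \eqref{eq:sandwich}, so that $\bg+L\bu=\bg-\bv+L\bn$. Since $\E[\bn]=\mathbf{0}$ and $\frac L2\E\|\bn\|^2\le N$, we obtain
\begin{align}
\E[F(\bw_t)\mid\bw]-F(\bw)&\le\frac{\|\bv-\bg\|^2-\|\bg\|^2}{2L}+N\nonumber\\
&\le(\rho_2\gamma-\gamma-1)\frac{\|\bg\|^2}{2L}+\frac{\rho_1\gamma}{2L}+N,\label{eq:step}
\end{align}
where the second line is \eqref{eq:bias}. In the bracket, discard $-\gamma$, apply the right half of \eqref{eq:gap} to $\rho_2\gamma$, and apply the left half to $-1$. Adding $\delta$ to both sides gives
\[
\E[F(\bw_t)\mid\bw]-F(\bw^*)\le\Big(1-\frac\mu L+\rho_2\gamma\Big)\delta+\frac{\rho_1\gamma}{2L}+N .
\]
Taking expectations proves \eqref{eq:main} with $\gamma_t$. The right side is nondecreasing in $\gamma$, so \eqref{eq:main} also holds with $\Gamma_t\ge\gamma_t$. \hfill$\square$

\section{Proof of \textbf{Theorem \ref{thm:nonconvex}}}\label{app:B}
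Inequality \eqref{eq:step} uses only \textbf{Assumptions 1} and \textbf{3}. With $e_t=\E[F(\bw_t)-F(\bw^*)]\ge0$, it gives
\[
e_t+\frac{\theta}{2L}\E\|\nabla F(\bw_{t-1})\|^2\le e_{t-1}+\frac{\rho_1\gamma_t}{2L}+N_t .
\]
By induction, all these terms are finite. Summing over $t=1,\dots,T$ and dropping $e_T$ yields \eqref{eq:nonconvex}. \hfill$\square$

\begin{thebibliography}{11}
\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' arXiv:1602.05629, 2016.

\bibitem{zhu}
G.~Zhu, Y.~Wang, and K.~Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Transactions on Wireless Communications}, vol.~19, no.~1, pp. 491--506, 2020.

\bibitem{amiri}
M.~M. Amiri and D.~G\"und\"uz, ``Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air,'' \emph{IEEE Transactions on Signal Processing}, vol.~68, pp. 2155--2169, 2020.

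\bibitem{fan}
X.~Fan, Y.~Wang, Y.~Huo, and Z.~Tian, ``Joint optimization of communications and federated learning over the air,'' arXiv:2104.03490, 2021.

\bibitem{friedlander}
M.~P. Friedlander and M.~Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM Journal on Scientific Computing}, vol.~34, no.~3, pp. A1380--A1405, 2012.

\bibitem{chen}
M.~Chen, Z.~Yang, W.~Saad, C.~Yin, H.~V. Poor, and S.~Cui, ``A joint learning and communications framework for federated learning over wireless networks,'' arXiv:1909.07972, 2019.

\bibitem{yan}
N.~Yan, K.~Wang, C.~Pan, K.~K. Chai, F.~Shu, and J.~Wang, ``Over-the-air federated averaging with limited power and privacy budgets,'' arXiv:2305.03547, 2023.

\bibitem{meng}
X.-L. Meng, ``Statistical paradises and paradoxes in big data (I): Law of large populations, big data paradox, and the 2016 US presidential election,'' \emph{Annals of Applied Statistics}, vol.~12, no.~2, pp. 685--726, 2018.

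\bibitem{wang}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' arXiv:2007.07481, 2020.

\bibitem{zhou}
H.~Zhou, T.~Lan, G.~Venkataramani, and W.~Ding, ``Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction,'' arXiv:2310.08670, 2023.

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\end{thebibliography}

\end{document}
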